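\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tstar}{\mathbin{\widetilde{\star}}}

\title[A short proof of a four moments theorem]{A short proof of the Fissler--Th\"ale four moments theorem for Gamma limits on a Poisson chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fissler and Th\"ale characterized the convergence of normalized Poisson integrals $I_q(f_n)$ to a centred Gamma law by means of third and fourth moments and of contraction norms. Besides integrability of the contractions and uniform integrability of the fourth powers, they assume that $q=2$ and $\|f_n^2\|\to0$, or that $q=4$ and $f_n\le0$. We give a short proof of their theorem which needs neither Stein's method nor Malliavin calculus. For $q=2$ the kernel is rounded to a projection, and Bessel's inequality yields a central limit theorem for the integrals of its eigenfunctions. For $q=4$ and $f_n\le0$ all three assertions fail, as noted in the authors' erratum. A separate argument extends their result for non-negative kernels, in which certain contractions are assumed to vanish, from $q=4$ to every even $q$.
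\end{abstract}

\maketitle

\section{Introduction}

On a Gaussian chaos of fixed order, a few moments can decide convergence in distribution. For a normal limit the second and the fourth moment suffice, by the theorem of Nualart and Peccati \cite{NuPe}. Nourdin and Peccati \cite{NP09} showed that on a chaos of even order a centred Gamma limit is detected by the variance and one linear combination of the third and the fourth moment.

On a Poisson chaos the Gamma problem was studied by Peccati and Th\"ale \cite{PT} and then by Fissler and Th\"ale \cite{FT}. The main result of \cite{FT}, restated as Theorem \ref{thm:main} below, is the equivalence of (i) convergence to a centred Gamma law, (ii) the moment condition of \cite{NP09} and (iii) a condition on contraction norms. Under integrability assumptions, it applies to integrals of order two whose kernels tend to zero in $L^4$, and to integrals of order four with non-positive kernels. The erratum \cite{FTerr} records that in the second case the assertions cannot be satisfied. Some restriction on the kernels is needed, since four moments alone do not determine the Gamma law on the second Poisson chaos \cite[Theorem 1.4]{MZ}.

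In all proofs known to us, the passage to convergence in distribution rests on a general approximation theorem. In \cite{FT} this is an adaptation of the Malliavin--Stein bound of \cite{PT}. D\"obler and Peccati \cite{DPa} simplified that bound by solving the Gamma Stein equation on the whole real line, and in \cite{DPb} they combined their solution with carr\'e-du-champ estimates. Milesis and Zheng \cite{MZ} removed the regularity assumptions of \cite{DPb} by a martingale approximation. They also proved an invariance principle which reduces the problem to the Gaussian theorem of \cite{NP09}. These methods give rates of convergence, which we do not consider.

The purpose of this paper is to prove Theorem \ref{thm:main} without any of these tools. For a double integral, condition (iii) says that the kernel $f$ is almost idempotent as an operator, and that $g(x)=\int f(x,y)^2\mu(\dint y)$ is small. The first property allows us to round $f$ to a projection $\sum_{j\le d}e_j\otimes e_j$, and Bessel's inequality gives $\sum_{j\le d}e_j^2\le4g$. This one bound shows both that $I_2(f)$ is close to $\sum_{j\le d}(I_1(e_j)^2-1)$ and that the $I_1(e_j)$ are almost independent standard Gaussian variables. The argument also shows that the parameter of the limit has to be an integer in this case. The case of order four is settled by an inspection of signs.

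Diagonalizing a kernel is the classical route to limit laws for degenerate $U$-statistics of order two \cite[Section 5.5.2]{Serfling}, and it is used on the second Gaussian chaos in \cite{NoPo}. What we add is the observation that the contraction $g$ controls the eigenfunctions when kernel and control measure vary with $n$. The moment computation in Lemma \ref{lem:moments} is that of \cite[Section 4.4]{PT}, and the use of the sign of the third moment for order four comes from \cite{FTerr}. Both are proved in full below.

Since the case of non-positive kernels is void, we also treat the companion result for non-negative kernels, \cite[Proposition 5.11]{FT}, in which the non-Gaussian contractions entering the third moment are assumed to vanish. We prove it for every even order. This part uses integration by parts and is not needed for Theorem \ref{thm:main}.

Section \ref{sec:prelim} lists the standard facts that we use, and Section \ref{sec:results} states the two theorems. They are proved in Sections \ref{sec:proof} and \ref{sec:positive}, respectively.

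\section{Preliminaries}\label{sec:prelim}

The facts about Poisson integrals quoted in this section can be found in \cite{Last,PeTa}.

\subsection{Multiple stochastic integrals}

Let $\mu$ be a $\sigma$-finite non-atomic measure on a Polish space $\cZ$, and let $\eta$ be a Poisson measure with control $\mu$. We write $\langle\,\cdot\,,\cdot\,\rangle$ and $\|\cdot\|$ for the scalar product and the norm of any of the spaces $L^2(\mu^p)$, and $L^2_s(\mu^p)$ for the subspace of symmetric functions. For $k\in L^2(\mu^p)$ and a permutation $\pi$ of $\{1,\dots,p\}$ put $k^\pi(z_1,\dots,z_p)=k(z_{\pi(1)},\dots,z_{\pi(p)})$. The symmetrization $\widetilde k$ is the average of the $k^\pi$, so that
\begin{equation}\label{eq:sym}
p!\,\|\widetilde k\|^2=\sum_\pi\langle k,k^\pi\rangle .
\end{equation}
The multiple integral of $k$ with respect to $\eta-\mu$ is denoted by $I_p(k)=I_p(\widetilde k)$, with $I_0(c)=c$. It satisfies the isometry
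\[
\EE[I_p(k)I_{p'}(k')]=\mathbf 1(p=p')\,p!\,\langle\widetilde k,\widetilde{k'}\rangle .
\]
For $v\in L^2(\mu)$ one has
\begin{equation}\label{eq:cf}
\EE[\exp(\ii I_1(v))]=\exp\Big(\int_\cZ\big(\exp(\ii v)-1-\ii v\big)\,\dint\mu\Big).
\end{equation}

\subsection{Contractions}

For $f\in L^2_s(\mu^q)$ and $0\le\ell\le r\le q$ let
\[
f\star_r^\ell f(z,x,y)=\int_{\cZ^\ell}f(w,z,x)f(w,z,y)\,\mu^\ell(\dint w),\qquad z\in\cZ^{r-\ell},\ x,y\in\cZ^{q-r},
\]
with no integration if $\ell=0$. The symmetrization of this function is written $f\tstar_r^\ell f$. In particular, $f\star_0^0f=f\otimes f$, $f\star_q^0f=f^2$ and $f\star_q^qf=\|f\|^2$.

Of the three technical assumptions (A) in \cite{FT} we need only the first:
\begin{equation}\label{eq:A}
f\star_q^{q-r}f\in L^2(\mu^r)\qquad\text{for }r=1,\dots,q.\tag{A1}
\end{equation}
Applying the Cauchy--Schwarz inequality in $w$ and then integrating over $x$, $y$ and $z$, we get
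\begin{equation}\label{eq:CS}
\|f\star_r^\ell f\|\le\big\||f|\star_r^\ell|f|\big\|\le\|f\star_q^{q-r+\ell}f\| .
\end{equation}
Hence all contractions are square-integrable under \eqref{eq:A}.

\subsection{Multiplication formula}

If $q\ge1$ and $f\in L^2_s(\mu^q)$ satisfies \eqref{eq:A}, then the classical multiplication formula \cite[Section 6]{Last} reads
\begin{equation}\label{eq:product}
I_q(f)^2=\sum_{0\le\ell\le r\le q}r!\binom qr^2\binom r\ell I_{2q-r-\ell}(f\star_r^\ell f).
\end{equation}

\section{Four moments theorems}\label{sec:results}

Fix $\nu>0$ and an even integer $q\ge2$. The centred Gamma law $\overline\Gamma_\nu$ is the law of $Y=2X-\nu$, where $X$ has the Gamma distribution with shape $\nu/2$ and rate one. It satisfies $\EE[Y^3]=8\nu$ and $\EE[Y^4]=12\nu^2+48\nu$. For integer $\nu$ it is the law of $\sum_{j=1}^\nu(N_j^2-1)$ with independent standard Gaussian $N_j$.

For each $n\ge1$ let $\mu_n$ be a $\sigma$-finite non-atomic measure on $\cZ$, let $f_n\in L^2_s(\mu_n^q)$ satisfy \eqref{eq:A}, and put $F_n=I_q(f_n)$. Integrals, norms and contractions involving $f_n$ refer to the control $\mu_n$. We assume throughout that
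\begin{equation}\label{eq:norm}
\lim_{n\to\infty}\EE[F_n^2]=\lim_{n\to\infty}q!\,\|f_n\|^2=2\nu .
\end{equation}

\begin{theorem}[see Theorem 3.5 in \cite{FT}]\label{thm:main}
In the above setting, let $\{F_n^4\colon n\ge1\}$ be uniformly integrable, and suppose that either
\begin{itemize}
\item[(a)] $q=2$ and $\|f_n^2\|\to0$, or
\item[(b)] $q=4$ and $f_n\le0$ for all $n\ge1$.
\end{itemize}
Then the following assertions, in which $n\to\infty$, are equivalent:
\begin{itemize}
\item[(i)] $F_n$ converges in distribution to $Y\sim\overline\Gamma_\nu$;
\item[(ii)] $\EE[F_n^4]-12\,\EE[F_n^3]\to12\nu^2-48\nu$;
\item[(iii)] $\|f_n\star_r^\ell f_n\|\to0$ whenever $1\le r\le q$, $1\le\ell\le r\wedge(q-1)$ and $(r,\ell)\ne(q/2,q/2)$, and moreover
\[
\|f_n\|_{L^4(\mu_n^q)}\to0,\qquad\|f_n\tstar_{q/2}^{q/2}f_n-c_qf_n\|\to0,\qquad\text{where }c_q=\frac4{(q/2)!\binom q{q/2}^2}.
\]
\end{itemize}
\end{theorem}

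\begin{remark}
The proof shows more. Under (a) the assertions can hold only if $\nu$ is an integer, and under (b) they never hold. Uniform integrability enters only through the implication (i) $\Longrightarrow$ (ii).
\end{remark}

The erratum \cite{FTerr} replaces (b) by a hypothesis involving non-negative kernels and vanishing contractions. Under a hypothesis of this kind the order can be any even number.

\begin{theorem}\label{thm:positive}
In the above setting, with any even $q\ge2$, let $\{F_n^4\colon n\ge1\}$ be uniformly integrable. Suppose that $f_n\ge0$ for all $n\ge1$ and that
\begin{equation}\label{eq:extra}
\|f_n\star_r^{q-r}f_n\|\to0\qquad\text{for }q/2<r\le q .
\end{equation}
Then the assertions {\rm(i)}, {\rm(ii)} and {\rm(iii)} of Theorem \ref{thm:main} are equivalent.
\end{theorem}

For $q=4$, condition \eqref{eq:extra} reads $\|f_n\star_3^1f_n\|\to0$ and $\|f_n^2\|\to0$, and we recover \cite[Proposition 5.11]{FT}. The estimates in \cite{FT} do not extend to $q\ge6$. The criteria in \cite{DPb,MZ} hold for all orders and without a sign condition, but their hypothesis amounts to the vanishing of all contractions $f_n\star_r^\ell f_n$ with $\ell<r$, see \cite[Remark 1.3]{MZ}. In \eqref{eq:extra} this is assumed only for $r+\ell=q$.

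\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Strategy of the proof}

Under (i), uniform integrability gives $\EE[F_n^3]\to\EE[Y^3]$ and $\EE[F_n^4]\to\EE[Y^4]$. Hence (i) implies (ii), whatever the value of $q$.

For $f\in L^2_s(\mu^2)$ we abbreviate $h=f\star_1^1f$ and $g=f\star_2^1f$, that is,
\[
h(x,y)=\int_\cZ f(x,w)f(w,y)\,\mu(\dint w),\qquad g(x)=\int_\cZ f(x,w)^2\,\mu(\dint w),
\]
and we define $h_n$ and $g_n$ from $f_n$ in the same way. The function $h$ is symmetric and $c_2=1$. Under (a), assertion (iii) therefore reduces to
\begin{equation}\label{eq:iii}
\|h_n-f_n\|\to0\qquad\text{and}\qquad\|g_n\|\to0 .
\end{equation}
Lemma \ref{lem:moments} shows that the moments control these two norms. Lemma \ref{lem:round} shows that the two norms control the distance from $I_2(f)$ to a centred sum of squares. Case (b) is treated directly in Section \ref{sec:b}.

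\subsection{Preparatory steps}

Let $f\in L^2_s(\mu^q)$ and apply \eqref{eq:sym} to $f\otimes f$. The $2(q!)^2$ permutations which preserve or exchange the blocks $\{1,\dots,q\}$ and $\{q+1,\dots,2q\}$ leave $f\otimes f$ unchanged. With $\sum'$ denoting the sum over the other permutations, we obtain
\begin{equation}\label{eq:top}
\EE[I_{2q}(f\otimes f)^2]=2(q!)^2\|f\|^4+\sideset{}{'}\sum_\pi\langle f\otimes f,(f\otimes f)^\pi\rangle .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $f\in L^2_s(\mu^2)$ satisfy \eqref{eq:A} and put $F=I_2(f)$. Then
\begin{align*}
\EE[F^4]-12\,\EE[F^3]={}&12\|f\|^4-48\|f\|^2+\langle f^2,\,32h+8f^2-48f\rangle\\
&+48\|h-f\|^2+16\|g\|^2+96\|f\tstar_1^0f\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:product},
\[
F^2=I_4(f\otimes f)+4I_3(f\star_1^0f)+I_2(4h+2f^2)+4I_1(g)+2\|f\|^2 .
\]
For $q=2$ the sum in \eqref{eq:top} has $16$ terms, each equal to $\int f(x,y)f(y,z)f(z,w)f(w,x)\,\dint\mu^4=\|h\|^2$. The isometry thus gives
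\begin{align*}
\EE[F^4]&=8\|f\|^4+16\|h\|^2+96\|f\tstar_1^0f\|^2+2\|4h+2f^2\|^2+16\|g\|^2+4\|f\|^4,\\
\EE[F^3]&=2\langle4h+2f^2,f\rangle .
\end{align*}
It remains to expand and to use $48\|h\|^2-96\langle h,f\rangle=48\|h-f\|^2-48\|f\|^2$.
\end{proof}

The next lemma takes the place of the Malliavin--Stein bound.

\begin{lemma}\label{lem:round}
Let $f\in L^2_s(\mu^2)$ satisfy \eqref{eq:A}. There are an integer $d\ge0$ and orthonormal functions $e_1,\dots,e_d\in L^2(\mu)$ such that
\begin{equation}\label{eq:round}
\big|\sqrt d-\|f\|\big|\le2\|h-f\|,\qquad\qquad\sum_{j=1}^de_j^2\le4g\quad\mu\text{-a.e.},
\end{equation}
and
\begin{equation}\label{eq:close}
\EE\Big[\Big(I_2(f)-\sum_{j=1}^d\big(I_1(e_j)^2-1\big)\Big)^2\Big]\le8\|h-f\|^2+16\|g\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The integral operator with kernel $f$ is self-adjoint and Hilbert--Schmidt, and its square has kernel $h$. By the spectral theorem,
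\[
f=\sum_j\lambda_j\,e_j\otimes e_j\qquad\text{and}\qquad h=\sum_j\lambda_j^2\,e_j\otimes e_j
\]
in $L^2(\mu^2)$, with orthonormal eigenfunctions $e_j$ and square-summable real eigenvalues $\lambda_j$. Label them so that $\lambda_1,\dots,\lambda_d$ are the eigenvalues larger than $1/2$, and put $P=\sum_{j=1}^de_j\otimes e_j$. Every real $\lambda$ satisfies $|\lambda-\mathbf 1(\lambda>1/2)|\le2|\lambda|\,|\lambda-1|$, whence
\[
\|f-P\|\le2\|h-f\| .
\]
As $\|P\|=\sqrt d$, the first inequality in \eqref{eq:round} follows. The second is Bessel's inequality: for $\mu$-a.e.\ $x$,
\[
\frac14\sum_{j=1}^de_j(x)^2\le\sum_{j=1}^d\lambda_j^2e_j(x)^2=\sum_{j=1}^d\langle f(x,\cdot),e_j\rangle^2\le\|f(x,\cdot)\|^2=g(x).
\]
In particular $e_j^2\in L^2(\mu)$ for $j\le d$, and \eqref{eq:product} gives $I_1(e_j)^2-1=I_2(e_j\otimes e_j)+I_1(e_j^2)$. The difference in \eqref{eq:close} is therefore $I_2(f-P)-I_1(\sum_{j\le d}e_j^2)$. Its second moment equals $2\|f-P\|^2+\|\sum_{j\le d}e_j^2\|^2$, and \eqref{eq:close} follows.
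\end{proof}

\subsection{Proof under condition (a)}

\emph{The implication} (ii) $\Longrightarrow$ (iii). Apply Lemma \ref{lem:moments} to $f_n$. We have $\|f_n\|^2\to\nu$ and $\|f_n^2\|\to0$ by assumption, and $\|h_n\|\le\|f_n\|^2$ by \eqref{eq:CS}. So the first line on the right-hand side tends to $12\nu^2-48\nu$. By (ii), the second line tends to zero. Its terms are non-negative, and \eqref{eq:iii} follows.

\smallskip
\emph{The implication} (iii) $\Longrightarrow$ (i). Let $d_n$ and $e_{n,1},\dots,e_{n,d_n}$ be given by Lemma \ref{lem:round} for $f_n$. By \eqref{eq:iii} and \eqref{eq:round}, the integers $d_n$ converge to $\nu$. Thus $\nu$ is an integer and $d_n=\nu$ for all large $n$.

Fix $t\in\RR^\nu$ and put $v_n=\sum_{j=1}^\nu t_je_{n,j}$. Then $\|v_n\|=|t|$, and $v_n^2\le4|t|^2g_n$ by \eqref{eq:round}. Hence
\[
\int_\cZ|v_n|^3\,\dint\mu_n\le\|v_n\|\,\|v_n^2\|\le4|t|^3\|g_n\|\to0 .
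\]
Since $|\exp(\ii x)-1-\ii x+x^2/2|\le|x|^3/6$, formula \eqref{eq:cf} yields $\EE[\exp(\ii I_1(v_n))]\to\exp(-|t|^2/2)$. So the vector $(I_1(e_{n,1}),\dots,I_1(e_{n,\nu}))$ converges in distribution to a standard Gaussian vector, and $\sum_{j=1}^\nu(I_1(e_{n,j})^2-1)$ converges in distribution to $Y$. By \eqref{eq:close} and \eqref{eq:iii}, the difference between this sum and $F_n$ tends to zero in $L^2(\PP)$. This proves (i).\qed

\subsection{Proof under condition (b)}\label{sec:b}

We show that all three assertions are false. As $f_n\le0$, every contraction of $f_n$ with itself is non-negative. Multiplying \eqref{eq:product} by $F_n$ and using the isometry, we see that $\EE[F_n^3]\le0$. The terms of the sum in \eqref{eq:top} are non-negative as well. Keeping only the components of order $0$ and $2q$ of $F_n^2$, we get
\[
\EE[F_n^4]-12\,\EE[F_n^3]\ge\EE[F_n^4]\ge3(q!)^2\|f_n\|^4\to12\nu^2>12\nu^2-48\nu .
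\]
Thus (ii) fails, and so does (i), which implies (ii). Finally, $f_n\tstar_2^2f_n-c_4f_n\ge c_4|f_n|$ pointwise, and $\|f_n\|$ has a positive limit. Hence (iii) fails too. This completes the proof of Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:positive}}\label{sec:positive}

We have already seen that (i) implies (ii). Throughout this section $m=q/2$.

\subsection{A preparatory identity}

For $f\in L^2_s(\mu^q)$ and $0\le r\le q$ put
\[
\varphi_r=r!\binom qr^2f\tstar_r^rf,\qquad W_r=(2q-2r)!\,\|\varphi_r\|^2 .
\]
Thus $W_r$ is the second moment of the term with $\ell=r$ in \eqref{eq:product}. The next identity is known: both sides are the fourth moment of the Gaussian integral of $f$, see \cite[Section 5.2]{NP12}. We derive it from a symmetry, counting permutations as in \cite[Proposition 11.2.2]{PeTa} and \cite{FT}.

\begin{lemma}\label{lem:three}
One has $\sum_{r=0}^qW_r=\sum_{r=1}^q\frac{3r}q\,W_r$.
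\end{lemma}

\begin{proof}
For non-negative integers with $r+s+t=q$ let
\[
T(r,s,t)=\int f(x,y,z)\,f(x,y',z')\,f(x',y,z')\,f(x',y',z)\,\dint\mu^{2q},
\]
where $x,x'\in\cZ^r$, $y,y'\in\cZ^s$ and $z,z'\in\cZ^t$. The integral converges absolutely because $|f|\star_r^r|f|$ is square-integrable. It is symmetric in $(r,s,t)$ because $f$ is symmetric.

Apply \eqref{eq:sym} to $k=f\star_r^rf$. If $\pi$ maps exactly $s$ elements of $\{1,\dots,q-r\}$ into this set, then $\langle k,k^\pi\rangle=T(r,s,q-r-s)$. There are $((q-r)!)^2\binom{q-r}s^2$ such permutations. Therefore
\[
W_r=\sum_{s+t=q-r}\frac{(q!)^4}{(r!\,s!\,t!)^2}\,T(r,s,t).
\]
The summand is symmetric in $(r,s,t)$. In $\sum_rrW_r$ we may thus replace the factor $r$ by $(r+s+t)/3=q/3$, which is the claim.
\end{proof}

\subsection{Proof of the implication (ii) $\Longrightarrow$ (iii)}

We drop the index $n$ from $f_n$ and $F_n$. Since $f\ge0$, the product of any two terms in \eqref{eq:product} has non-negative expectation. Moreover, \eqref{eq:sym} shows that $\EE[I_p(k)^2]\ge\|k\|^2$ if $k\ge0$. Hence
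\[
\EE[F^4]\ge\sum_{r=0}^qW_r+\sum_{0\le\ell<r\le q}\|f\star_r^\ell f\|^2\qquad\text{and}\qquad W_r\ge\|f\star_r^rf\|^2 .
\]
Only the terms with $r+\ell=q$ in \eqref{eq:product} contribute to the third moment, so \eqref{eq:extra} gives $\EE[F^3]=q!\langle\varphi_m,f\rangle+o(1)$. We now apply Lemma \ref{lem:three}. By \eqref{eq:norm}, the terms with $r=q$ and $r=m$ satisfy
\[
3W_q=12\nu^2+o(1),\qquad\tfrac32W_m-12\,q!\langle\varphi_m,f\rangle=\tfrac32\,q!\,\|\varphi_m-4f\|^2-48\nu+o(1).
\]
Consequently, $\EE[F^4]-12\,\EE[F^3]-(12\nu^2-48\nu)$ is at least
\[
\frac32\,q!\,\|\varphi_m-4f\|^2+\sum_{\substack{0<r<q\\ r\ne m}}\frac{3r}q\|f\star_r^rf\|^2+\sum_{0\le\ell<r\le q}\|f\star_r^\ell f\|^2+o(1).
\]
Under (ii), all these norms tend to zero. Since $\varphi_m=(4/c_q)\,f\tstar_m^mf$ and $f\star_q^0f=f^2$, we obtain (iii).\qed

\subsection{Proof of the implication (iii) $\Longrightarrow$ (i)}

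This step does not use the sign of the kernels. As Nourdin and Peccati \cite{NP09} did in the Gaussian case, we derive an approximate differential equation for the characteristic function.

For a functional $G$ of $\eta$ let $D_zG=G(\eta+\delta_z)-G(\eta)$. Put $u(z)=I_{q-1}(f(z,\cdot))$. We use the standard formulae \cite[Section 5]{Last}
\begin{equation}\label{eq:ibp}
D_zF=q\,u(z),\qquad\EE[FG]=\EE\int_\cZ u(z)\,D_zG\,\mu(\dint z).
\end{equation}
The first holds $\PP\otimes\mu$-a.e., and the second holds whenever $G\in L^2(\PP)$ and $DG\in L^2(\PP\otimes\mu)$.

For $\mu$-a.e.\ $z$ the kernel $f(z,\cdot)$ satisfies \eqref{eq:A}, and \eqref{eq:product} gives
\begin{equation}\label{eq:u2}
q\,u(z)^2=\sum_{1\le\ell\le r\le q}b_{r,\ell}\,I_{2q-r-\ell}\big((f\star_r^{\ell-1}f)(z,\cdot)\big),
\end{equation}
where $b_{r,\ell}=q\,(r-1)!\binom{q-1}{r-1}^2\binom{r-1}{\ell-1}$. By (iii) and \eqref{eq:CS}, each norm $\|f\star_r^{\ell-1}f\|$ tends to zero. So $\EE\int u^4\,\dint\mu\to0$ by the isometry. As $\EE\int u^2\,\dint\mu=(q-1)!\,\|f\|^2$ is bounded, the Cauchy--Schwarz inequality gives
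\begin{equation}\label{eq:u3}
\EE\int_\cZ|u|^3\,\dint\mu\to0 .
\end{equation}

Integrating \eqref{eq:u2} over $z$, we find
\[
S:=q\int_\cZ u^2\,\dint\mu=\sum_{1\le\ell\le r\le q}b_{r,\ell}\,I_{2q-r-\ell}(f\star_r^\ell f).
\]
To justify this, integrate first over a set of finite measure. There the kernels are Bochner integrable in $z$, so the integral commutes with the bounded operators $I_p$. Then let the set increase to $\cZ$ and use dominated convergence, with the square-integrable majorants $|f|\star_r^\ell|f|$. Since $b_{q,q}=q!$ and $b_{m,m}=2/c_q$, it follows from (iii) and \eqref{eq:norm} that
\begin{equation}\label{eq:S}
S-2F-2\nu\to0\qquad\text{in }L^2(\PP).
\end{equation}

Let $\chi_n(t)=\EE[\exp(\ii tF_n)]$ and take $G=\exp(\ii tF)$ in \eqref{eq:ibp}. This is allowed because $D_zG=G\,(\exp(\ii tq\,u(z))-1)$ has modulus at most $q|t\,u(z)|$. By Taylor's formula, \eqref{eq:u3} and \eqref{eq:S},
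\[
\chi_n'(t)=\ii\,\EE[FG]=-t\,\EE[SG]+o(1)=2\ii t\,\chi_n'(t)-2\nu t\,\chi_n(t)+o(1),
\]
locally uniformly in $t$. The characteristic function $\chi(t)=\exp(-\ii\nu t)(1-2\ii t)^{-\nu/2}$ of $Y$ has no zeros and satisfies $(1-2\ii t)\chi'+2\nu t\chi=0$. Therefore
\[
\Big(\frac{\chi_n}\chi\Big)'(t)=\frac{(1-2\ii t)\chi_n'(t)+2\nu t\,\chi_n(t)}{(1-2\ii t)\chi(t)}\to0
\]
locally uniformly. As $\chi_n(0)=\chi(0)=1$, we conclude that $\chi_n\to\chi$ pointwise, which is (i).\qed

\begin{thebibliography}{99}

\bibitem{DPa}
C.~D\"obler and G.~Peccati, The Gamma Stein equation and noncentral de Jong theorems, \emph{Bernoulli} \textbf{24} (2018), 3384--3421.

\bibitem{DPb}
C.~D\"obler and G.~Peccati, The fourth moment theorem on the Poisson space, \emph{Ann. Probab.} \textbf{46} (2018), 1878--1916.

\bibitem{FT}
T.~Fissler and C.~Th\"ale, A four moments theorem for Gamma limits on a Poisson chaos, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{13} (2016). Results are numbered as in arXiv:1502.01568.

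\bibitem{FTerr}
T.~Fissler and C.~Th\"ale, Erratum to: ``A four moments theorem for Gamma limits on a Poisson chaos'', \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{14} (2017), 245--247.

\bibitem{Last}
G.~Last, Stochastic analysis for Poisson processes, in: \emph{Stochastic Analysis for Poisson Point Processes} (G.~Peccati and M.~Reitzner, eds.), Springer, 2016. Also arXiv:1405.4416.

\bibitem{MZ}
D.~Milesis and G.~Zheng, Gamma approximation and Poisson--Gaussian invariance principle on Poisson chaos, preprint (2026), arXiv:2609.02136.

\bibitem{NP09}
I.~Nourdin and G.~Peccati, Noncentral convergence of multiple integrals, \emph{Ann. Probab.} \textbf{37} (2009), 1412--1426.

\bibitem{NP12}
I.~Nourdin and G.~Peccati, \emph{Normal Approximations with Malliavin Calculus: From Stein's Method to Universality}, Cambridge University Press, 2012.

\bibitem{NoPo}
I.~Nourdin and G.~Poly, Convergence in law in the second Wiener/Wigner chaos, \emph{Electron. Commun. Probab.} \textbf{17} (2012), no.~36; erratum, no.~54.

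\bibitem{NuPe}
D.~Nualart and G.~Peccati, Central limit theorems for sequences of multiple stochastic integrals, \emph{Ann. Probab.} \textbf{33} (2005), 177--193.

\bibitem{PeTa}
G.~Peccati and M.~S.~Taqqu, \emph{Wiener Chaos: Moments, Cumulants and Diagrams}, Springer, 2011.

\bibitem{PT}
G.~Peccati and C.~Th\"ale, Gamma limits and $U$-statistics on the Poisson space, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{10} (2013), 525--560. Also arXiv:1301.7289.

\bibitem{Serfling}
R.~J.~Serfling, \emph{Approximation Theorems of Mathematical Statistics}, Wiley, 1980.

\end{thebibliography}

\end{document}
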